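\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\patt}{\operatorname{patt}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\cut}{\widehat{\beta}^{\rm CUT}}
\newcommand{\slope}{\widehat{\beta}^{\rm SLOPE}}
\newcommand{\ols}{\widehat{\beta}^{\rm OLS}}
\newcommand{\tail}{\overline{\Phi}}

\begin{document}
\title{Reliable patterns and signal denoising:\\
the minimax risk when the design matrix is orthogonal}
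\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pattern of an estimator such as SLOPE asserts that some regression
coefficients have a given sign and that some exceed others in absolute value.
We call an estimator $\alpha$-reliable if, whatever the true coefficients, all
these assertions hold with probability at least $1-\alpha$. For an orthogonal
$n\times p$ design, Gaussian noise of known variance $\sigma^2$ and
$\alpha\le1/4$, we prove that the smallest worst-case quadratic risk of an
$\alpha$-reliable, possibly randomized, estimator is of exact order
\[
\frac{\sigma^2}{n}\;p^3\;\frac{(\log(1/\alpha))^{3/2}}{(\log(p/\alpha))^{1/2}} .
\]
No method, convex or not, avoids this nearly cubic growth. SLOPE with an
arithmetic tuning sequence and its least squares refit are optimal, constant
included, when $\log(1/\alpha)/\log p\to\infty$. For fixed $\alpha$ every
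reliable deterministic tuning loses a factor of order at least $(\log p)^{3/2}$,
and the optimal order $p^3/\sqrt{\log p}$ is attained by a new estimator. We also
find the order of the minimax risk for signals with $k\le p/(K\log p)$ clusters,
where $K$ is a constant, and for estimators that may misplace $M\in[\log p,p]$
coordinates on average.
\end{abstract}

\section{Introduction}
\subsection{Introduction and motivations}

Consider the regression model $Y=X\beta+\varepsilon$ with an unknown
$\beta\in\R^p$, $p\ge2$, noise $\varepsilon\sim N(0,\sigma^2I_n)$ of known
variance, and an orthogonal design,
\begin{equation}\label{eq:design}
X'X=nI_p .
\end{equation}
The least squares estimator $\ols=X'Y/n$ has risk $p\sigma^2/n$, but it has no
zeros and no equal coordinates. Both are produced by SLOPE~\cite{slope,zeng},
\[
\slope=\operatorname*{arg\,min}_{b\in\R^p}
\Big[\frac12\|Y-Xb\|_2^2+\sum_{i=1}^p\lambda_i|b|_{(i)}\Big],
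\]
where $|b|_{(1)}\ge\dots\ge|b|_{(p)}$ and the tuning vector
$\Lambda=(\lambda_1,\dots,\lambda_p)$ is nonincreasing and nonnegative. An
arithmetic $\Lambda$ gives OSCAR~\cite{oscar}. A \emph{cluster} of $b$ is a
maximal set of coordinates with a common nonzero absolute value. The \emph{SLOPE
pattern} $\patt(b)$ records the signs of $b$, its clusters and their
order~\cite{geom}.

Skalski, Graczyk, Ko{\l}odziejek and Wilczy\'nski~\cite{source} studied SLOPE
under~\eqref{eq:design} as a tool for two tasks, pattern recovery and denoising.
For fixed $p$ they gave conditions for almost sure pattern recovery. In
simulations they obtained a large gain from \emph{debiased SLOPE}, the least
squares fit on the pattern selected with an arithmetic $\Lambda$. Recovery under
other designs is treated in~\cite{modrec,unified,hejny}, and arithmetic weights
appear as optimizers of a recovery criterion in~\cite{atomic}. These works
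concern particular procedures, and they obtain recovery for signals whose
clusters are far apart compared with the noise.

A user does not know whether the clusters are far apart. What can be demanded
without this knowledge is that the reported pattern contains no false statement.

\begin{definition}[Reliable estimator]
We write $b\preceq\beta$ if, for all $i,j$,
\[
b_i\ne0\ \Longrightarrow\ \sign(b_i)=\sign(\beta_i),
\qquad
|b_i|>|b_j|\ \Longrightarrow\ |\beta_i|>|\beta_j| .
\]
A possibly randomized estimator $\hb$ is \emph{$\alpha$-reliable} if
$\P_\beta(\hb\preceq\beta)\ge1-\alpha$ for every $\beta\in\R^p$.
\end{definition}

\begin{example}
For $\beta=(5,-5,2,0)$ we have $(3,-3,3,0)\preceq\beta$ and
$(4,-4,0,0)\preceq\beta$, but not $(4,-3,2,0)\preceq\beta$.
\end{example}

A reliable estimator may merge neighbouring clusters, but it does not split one.
This is strong control of the familywise error rate for the pattern, and the
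clustering criterion of~\cite[Section~3]{source} shows that SLOPE can provide it.
The required tuning vector is very large, however, and the worst-case risk grows
like $p^3\log p$ even after debiasing. Is this a defect of SLOPE, or of
convexity, or is it the price of the guarantee itself? To decide, put
\[
R_k(p,\alpha)=\inf_{\hb\ \alpha\text{-reliable}}\ \
\sup_{\beta\text{ with at most }k\text{ clusters}}\
\frac{n}{\sigma^2}\,\E_\beta\|\hb-\beta\|_2^2,
\]
and let $R(p,\alpha)=R_p(p,\alpha)$ be the minimax risk over the whole of $\R^p$.
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Our main result,
Theorem~\ref{thm:main}, states that for all $p\ge2$ and $0<\alpha\le1/4$
\begin{equation}\label{eq:main}
R(p,\alpha)\asymp p^3\,\frac{(\log(1/\alpha))^{3/2}}{(\log(p/\alpha))^{1/2}} .
\end{equation}
If only the signs had to be right, hard thresholding would give a risk
$\lesssim p\log(p/\alpha)$. At a fixed level, protecting the ties therefore costs
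a further factor $p^{2-o(1)}$, for every estimator. It is also notable that the
logarithm of $p$ is in the \emph{denominator} of~\eqref{eq:main}. There are many
places at which the sorted coefficients could be split, and the optimal estimator
profits from this choice instead of paying a multiplicity correction for it.

The closest earlier results concern sparsity. Yang~\cite{yang} and Leeb and
P\"otscher~\cite{leeb} showed that consistent variable selection forces the
normalized maximal risk to diverge. Donoho~\cite{donoho} studied denoising under
the constraint that no spurious structure is created, and Song and
Cheng~\cite{song} related false selections to minimax estimation. The division of
normal means into disjoint groups goes back to the gap test of
Tukey~\cite{tukey}; see also~\cite{scott} and, for regression with separated
groups,~\cite{ke}. We know of no earlier determination of the minimax risk under
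protection of ties.

\subsection{Outline of the paper}
Section~\ref{sec:cuts} constructs a reliable estimator by cutting the axis of
absolute values at random points. Section~\ref{sec:minimax}
proves~\eqref{eq:main} and determines when SLOPE is optimal.
Section~\ref{sec:further} shows that the same estimator adapts to the number of
clusters: $R_k\asymp pk^2\log(p/(k\alpha))$ for $k\le p/(K\log p)$, with $K$ an
absolute constant. It also shows that tolerating $M\in[\log p,p]$ misplaced
coordinates on average leads to the risk $p^3/M^2$. Section~\ref{sec:app} gives
consequences and limitations. The lemmas are proved in the Appendix.

\section{Approach by random cuts}\label{sec:cuts}

\subsection{Technical results}
The statistic $\ols$ is sufficient. Until Section~\ref{sec:app} we measure
$\beta$ in units of $\sigma/\sqrt n$ and $\Lambda$ in units of $\sigma\sqrt n$,
so that we observe
\[
Z=\ols=\beta+\xi,\qquad \xi\sim N(0,I_p).
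\]
We always assume $0<\alpha\le1/4$ and write
\[
A=\log(1/\alpha)>1,\qquad r=\sqrt{2\log(4p/\alpha)},\qquad
\Delta=\frac{p\,A^{3/4}}{(\log(p/\alpha))^{1/4}} .
\]
The standard normal tail satisfies $\tail(x)\le\frac12e^{-x^2/2}$ for $x\ge0$.
Hence the event $\Omega=\{\|\xi\|_\infty\le r\}$ has probability at least
$1-\alpha/4$. Let $\mu_i=|\beta_i|$, and let $y_i=-Z_i$ if $\beta_i<0$ and
$y_i=Z_i$ otherwise. The $y_i\sim N(\mu_i,1)$ are independent and $|y_i|=|Z_i|$.
Finally, $\delta(c)=\min_i\big||Z_i|-c\big|$ is the distance from $c$ to the
data, and $|I|$ is the Lebesgue measure of $I\subset\R$.

\begin{definition}[Estimator defined by cuts]
A set of \emph{cuts} in $[0,\infty)$ divides the coordinates into \emph{blocks}:
$i$ and $j$ are in the same block if the same cuts lie strictly below $|Z_i|$ and
strictly below $|Z_j|$. The \emph{null block} consists of those $i$ for which no
cut lies strictly below $|Z_i|$. We put $\hb_i=0$ on the null block. Elsewhere
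$\hb_i$ is $\sign(Z_i)$ times the average of $|Z_j|$ over the block of $i$.
\end{definition}

Like debiased SLOPE, this is the least squares fit on a selected pattern. We call
a point $c\ge0$ \emph{correct} if for every $i$
\begin{equation}\label{eq:correct}
\mu_i>c\ \Longrightarrow\ y_i>c,\qquad \mu_i\le c\ \Longrightarrow\ |y_i|\le c .
\end{equation}
For such $c$ we have $|Z_i|>c$ exactly when $\mu_i>c$, and then
$\sign(Z_i)=\sign(\beta_i)$. This gives the following fact.

\begin{fact}\label{fact:correct}
If all cuts are correct, then $\hb\preceq\beta$.
\end{fact}

It is safe to cut in a hole of the data found at a prescribed place.

\begin{lemma}\label{lem:probe}
For all $\beta$, $c\ge0$ and $\rho\ge2$,
\[
\P\big(\delta(c)>\rho\text{ and $c$ is not correct}\big)\le4e^{-\rho^2/2}.
\]
\end{lemma}

Lemma~\ref{lem:probe} does not cover a rare hole found by searching. Such a hole
may have been opened by the noise, with two tied coordinates pushed to opposite
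sides. To make the search safe we use a soft measure of emptiness. For $H\ge4$
and $1\le a\le H$ put
\begin{equation}\label{eq:potential}
L=(3200\,aH)^{1/4},\qquad V(x)=L^2e^{-|x|/L},\qquad
w(c)=\exp\Big(-\sum_{i=1}^pV(y_i-c)\Big).
\end{equation}
Let $G(c)=\E\,w(c)$, and let $B_c$ be the event that
$\one\{y_i>c\}\ne\one\{\mu_i>c\}$ for some $i$. The next lemma is the key to the
upper bound. It says that the weight carried by wrong cuts at $c$ is either
negligible or exponentially smaller than the weight available near $c$.

\begin{lemma}\label{lem:shift}
Let $t=16a/L$. For all $p$, $\mu_1,\dots,\mu_p$ and $c\in\R$,
\[
\E\big[w(c)\one_{B_c}\big]\le e^{-a}\big(G(c-t)+G(c)+G(c+t)\big)+e^{-H}.
\]
\end{lemma}

The comparison survives the normalization of $w$.

\begin{lemma}\label{lem:soft}
Let $I$ be an interval with $0<|I|\le e^{H-a}$ and let $S=\int_Iw(c)\,dc$. Then
\[
\E\left[\frac{\int_Iw(c)\one_{B_c}\,dc}{\max\{S,\,50aL\}}\right]\le9e^{-a}.
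\]
\end{lemma}

\subsection{A reliable estimator for the orthogonal design}
We use three families of cuts. The first is a version of Tukey's gap
rule~\cite{tukey}. The third samples from a Gibbs density, as the exponential
mechanism~\cite{mcsherry} does for a different purpose. Below $p_0$ denotes a
sufficiently large absolute constant.

\begin{definition}\label{def:cut}
The estimator $\cut$ is defined by the following cuts.
\begin{enumerate}[label=(\Roman*)]
\item All $c\ge0$ with $\delta(c)>r$.
\item Draw $c_1,c_2,\dots$ independently and uniformly from
$T=\{c\in\R:\delta(c)\le2r\}$. Keep $c_l$ if $c_l\ge0$ and
$\delta(c_l)>\rho_l:=\sqrt{2\log(80\,l^2/\alpha)}$.
\item This family is used only if $p\ge p_0$ and $A\le\log p$. Let
\[
W=4\cdot10^4\,p\,A^{3/4}(\log p)^{-1/4},\qquad I_j=[jW,(j+1)W),
\]
and let $N_j$ be the number of $i$ with $|Z_i|\in I_{j-1}\cup I_j\cup I_{j+1}$.
For each $j\ge1$ with $N_j>0$, the \emph{level} of $I_j$ is the integer $m\ge1$
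such that $2^{-m}p<N_j\le2^{1-m}p$. Take $V$ from~\eqref{eq:potential} with
$a=a_m:=A+6+2m$ and $H=7\log p$. Draw one cut in $I_j$ with density proportional
to $\widehat w(c)=\exp\big(-\sum_iV(|Z_i|-c)\big)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:cut}
Let $p\ge2$ and $0<\alpha\le1/4$.
\begin{enumerate}[label=(\alph*)]
\item $\cut$ is $\alpha$-reliable.
\item $\|\cut-Z\|_\infty\lesssim\Delta$ for every outcome.
\item If distinct numbers among $0,|\beta_1|,\dots,|\beta_p|$ differ by more than
$4r$, then with probability at least $1-\alpha$ we have
$\patt(\cut)=\patt(\beta)$, and $\cut$ is the least squares fit on the true
pattern.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Fact~\ref{fact:correct} it suffices to show that each family contains an
incorrect cut, while $\Omega$ holds, with probability at most $\alpha/4$.

\emph{Family} (I). Here $|y_i-c|\ge\big||y_i|-c\big|>r$, whereas
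$|y_i-\mu_i|\le r$ on $\Omega$. Hence~\eqref{eq:correct} holds.

\emph{Family} (II). Let $T_-$ and $T_+$ be the closed neighbourhoods of
$\{\mu_1,\dots,\mu_p\}$ of radii $r$ and $3r$. They are deterministic,
$|T_+|\le3|T_-|$, and $T_-\subset T\subset T_+$ on $\Omega$. By
Lemma~\ref{lem:probe} and Fubini's theorem, the probability in question is at
most
\[
\sum_{l\ge1}\frac{|T_+|}{|T_-|}\,4e^{-\rho_l^2/2}
\le\frac{12\alpha}{80}\cdot\frac{\pi^2}{6}\le\frac\alpha4 .
\]

\emph{Family} (III). Every level satisfies $m\le1+\log_2p$. For $p\ge p_0$ we
thus have $a_m\le5\log p$ and $L\lesssim\sqrt{\log p}$, and therefore
\begin{equation}\label{eq:large}
2r<W\le p^2\le e^{H-a_m},\qquad pL^2e^{-W/(2L)}\le1,\qquad
50e\,a_mL\sqrt p\le W .
\end{equation}
Suppose that $I_j$ has level $m$, and put $\widehat S=\int_{I_j}\widehat w$.
Since $a_m\le9mA$ and $m^{3/4}2^{1-m}\le1$,
\[
2L^3N_j\le2p\,(201600\,A\log p)^{3/4}\le\tfrac12W\log p .
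\]
We have $\int_\R V=2L^3$, and the observations not counted by $N_j$ are at
distance at least $W$ from $I_j$. The average of $-\log\widehat w$ over $I_j$ is
therefore at most $\frac12\log p+1$. Jensen's inequality and~\eqref{eq:large}
give
\[
\widehat S\ge W/(e\sqrt p)\ge50a_mL .
\]

On $\Omega$ a negative $y_i$ satisfies $|y_i|\le r<W/2$. For $c\ge W$ it follows
from~\eqref{eq:large} that $\widehat w(c)\le w(c)\le e\,\widehat w(c)$, and also
that $c$ is incorrect exactly when $B_c$ occurs. So on $\Omega$ the density of
the cut is at most $e\,w(c)/\max\{S,50a_mL\}$, where $S=\int_{I_j}w$. For fixed
$j$ and $m$, Lemma~\ref{lem:soft} now yields
\[
\P(\Omega,\ I_j\text{ has level }m,\text{ its cut is incorrect})\le25e^{-a_m}.
\]
On $\Omega$, $N_j$ is at most the number of $i$ with $\mu_i\in[(j-2)W,(j+3)W)$.
These numbers are deterministic and sum to at most $5p$. Hence on $\Omega$ level
$m$ can occur only in a deterministic set of at most $5\cdot2^m$ intervals.
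Finally,
\[
\sum_{m\ge1}125\cdot2^me^{-a_m}=125e^{-6}\alpha\sum_{m\ge1}(2e^{-2})^m\le\alpha/4 .
\]

(b) The number $|\cut_i-Z_i|$ is at most the length of an open subinterval of
$[0,\infty)$ without cuts. If family (III) is used, every $I_j$ with $j\ge1$
contains a cut, from family (I) when $N_j=0$. The length is then at most
$2W\lesssim\Delta$. Otherwise $\log p\lesssim A$, and family (I) bounds the
length by $2rp\lesssim p\sqrt A\lesssim\Delta$.

(c) On $\Omega$ the midpoints between consecutive distinct numbers among
$0,\mu_1,\dots,\mu_p$ belong to family (I). If in addition all cuts are correct,
the null block is the set of zeros of $\beta$, the other blocks are its clusters,
and the signs are right. The probability of this was bounded in (a).
\end{proof}

\section{Minimax risk in the orthogonal design}\label{sec:minimax}

\subsection{The price of reliability}
\begin{theorem}\label{thm:main}
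For all $p\ge2$ and $0<\alpha\le1/4$,
\[
R(p,\alpha)\asymp p\Delta^2
=p^3\,\frac{(\log(1/\alpha))^{3/2}}{(\log(p/\alpha))^{1/2}},
\]
and this order is attained by $\cut$. Moreover, if $p\ge p_0$, then for every
$\alpha$-reliable estimator there are $\beta$ and $i,j$ such that
\[
|\beta_i|-|\beta_j|\gtrsim\Delta\qquad\text{and}\qquad
\P_\beta\big(|\hb_i|=|\hb_j|\big)\ge1/8 .
\]
\end{theorem}

The hard signal is a chain of tied pairs with spacing $d$. Heuristically, a hole
of length $L$ in the data has probability $e^{-\Theta(L^3/d)}$, so the longest
hole has $L^3\asymp d\log p$. A cut through it still splits a pair with
probability $e^{-\Theta(Ld)}$. No cut is safe if $Ld$ is a small multiple of $A$,
and this explains the exponents.

For the proof we use $2k$ \emph{slots} $s=1,\dots,2k$ with means
$\nu_s=\lceil s/2\rceil d$. Slots $2j-1$ and $2j$ form the $j$th pair. For
$z_1<\dots<z_{2k}$ let $Q_z$ be the law on permutations of $\{1,\dots,2k\}$ given
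by
\[
Q_z(\pi)\ \propto\ \exp\Big(\sum_s\nu_sz_{\pi(s)}\Big).
\]

\begin{lemma}\label{lem:chain}
Let $L\ge4$ and $1/(14L)\le d\le L/2$.
\begin{enumerate}[label=(\alph*)]
\item If $z_1<\dots<z_{2k}$ are the order statistics of independent $N(\nu_s,1)$
variables, then
\[
\P\big(\max_s|z_s-\nu_s|>L\big)\le11k\,e^{-L^3/(32d)}+450L^2e^{-L^2/2}.
\]
\item If $\max_s|z_s-\nu_s|\le L$, then
$Q_z\big(|z_{\pi(s)}-\nu_s|>3L\big)\le60e^{-L^2}$ for every $s$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:cut}(a),(b), because
$\E\|\xi\|_2^2=p$ and $\Delta\gtrsim1$.

Let $\hb$ be $\alpha$-reliable and let $u_\alpha=\tail^{-1}(\alpha)$. We have
$\P_0(\hb_1\ne0)\le\alpha$. By the Neyman--Pearson lemma,
$\P_\beta(\hb_1\ne0)\le1/2$ at $\beta=(u_\alpha,0,\dots,0)$. Hence
$R(p,\alpha)\ge u_\alpha^2/2\gtrsim A$, which settles the case $p<p_0$. From now
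on $p\ge p_0$.

\emph{Step 1: the prior.} Put
\[
k=\lfloor p/2\rfloor,\qquad L=\big(5A\log(p/\alpha)\big)^{1/4},\qquad
d=\frac{A}{14L}.
\]
The assumptions of Lemma~\ref{lem:chain} hold, $L^3/(32d)\ge2\log p$, and
$L^2\ge2\sqrt{\log p}$. Assign the means $\nu_1,\dots,\nu_{2k}$ to the first $2k$
coordinates of $\beta$ by a uniform random bijection. If $p$ is odd, put
$\beta_p=0$. Let $z_1<\dots<z_{2k}$ be the sorted values of $Z_1,\dots,Z_{2k}$,
and let $\pi(s)$ be the rank of the observation generated by slot $s$. Given
$(Z,\hb)$, the permutation $\pi$ has law $Q_z$.

The values $|\hb_i|$ divide the ranks $1,\dots,2k$ into classes. Call $\pi$
\emph{clean} if, for every $j$, the ranks $\pi(2j-1)$ and $\pi(2j)$ are in the
same class. Reliability gives $\P(\pi\text{ is not clean})\le\alpha$. Let
$\mathcal D$ be the event that there are at least two classes. We show that
$\P(\mathcal D)\le7/8$.

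\emph{Step 2: a good event.} On $\mathcal D$ let $h$ be the first rank such that
$h$ and $h+1$ are in different classes, and put $J=[z_h-L^2,\,z_{h+1}+L^2]$.
Outside $\mathcal D$ put $J=\emptyset$. The interval $J$ is a function of
$(Z,\hb)$. Let $\mathcal G$ be the event that
\[
\|\xi\|_\infty\le L^2,\qquad\max_s|z_s-\nu_s|\le L,\qquad
|z_{\pi(s)}-\nu_s|\le3L\ \text{ whenever }\nu_s\in J .
\]
Under the second condition $|J|\le2L^2+3L$, so $J$ contains the means of
$\lesssim L^3$ slots. We apply Lemma~\ref{lem:chain}(a), and then
Lemma~\ref{lem:chain}(b) conditionally on $(Z,\hb)$, to get
\[
\P(\mathcal G^c)\lesssim p^{-1}+L^2e^{-L^2/2}+L^3e^{-L^2}.
\]
Thus $\P(\mathcal G^c)\le1/8$ for $p\ge p_0$.

\emph{Step 3: switching.} Fix $(Z,\hb)$ in $\mathcal D$ and a clean $\pi$ for
which $\mathcal G$ holds. The slots $\pi^{-1}(h)$ and $\pi^{-1}(h+1)$ have means
in $J$, and their pairs lie in different classes. Between them there are two
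consecutive pairs $j$, $j+1$ with means in $J$ that lie in different classes.
Take the smallest such $j$, and obtain $\pi'$ from $\pi$ by exchanging $\pi(2j)$
and $\pi(2j+1)$.

Under $\pi'$ exactly the pairs $j$ and $j+1$ are split between classes. So $\pi'$
is not clean, and it determines $j$ and hence $\pi$. Furthermore,
\[
\frac{Q_z(\pi')}{Q_z(\pi)}=\exp\big(-d\,(z_{\pi(2j+1)}-z_{\pi(2j)})\big)
\ge e^{-d(6L+d)}\ge e^{-7Ld}=\sqrt\alpha .
\]
Summing over $\pi$ and averaging over $(Z,\hb)$, we obtain
\[
\sqrt\alpha\;\P(\mathcal D,\ \mathcal G,\ \pi\text{ is clean})
\le\P(\pi\text{ is not clean})\le\alpha .
\]
Therefore $\P(\mathcal D)\le\alpha+\sqrt\alpha+1/8\le7/8$.

\emph{Step 4: the risk.} For some $\beta$ in the support of the prior, the
numbers $|\hb_1|,\dots,|\hb_{2k}|$ are all equal with probability at least $1/8$.
The corresponding coefficients span a range $(k-1)d\asymp\Delta$, and on this
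event
\[
\|\hb-\beta\|_2^2\ge\min_{v\in\R}\,2\sum_{j=1}^k(jd-v)^2
=\frac{d^2k(k^2-1)}{6}\asymp p\Delta^2 .\qedhere
\]
\end{proof}

\subsection{SLOPE vs.\ all reliable estimators}
We recall two descriptions of SLOPE under~\eqref{eq:design}. Its sorted absolute
values are the positive part of the nonincreasing least squares regression of the
sequence $|Z|_{(i)}-\lambda_i$, and the signs and the order are inherited from
$Z$~\cite{slope}. Also, $Z-\slope$ is the projection of $Z$ onto the convex hull
$C_\Lambda$ of the signed permutations of $\Lambda$~\cite[Section~2]{source}.
Debiased SLOPE averages $|Z_i|$ over the selected clusters. It has the same
pattern as $\slope$ and is at least as close to $Z$. Hence both estimators lie
within Euclidean distance $\|\Lambda\|_2$ of $Z$.

\begin{theorem}\label{thm:slope}
The following statements hold both for SLOPE and for debiased SLOPE.
\begin{enumerate}[label=(\alph*)]
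\item With $u=\sqrt{2\log(p^2/\alpha)}$ and $\lambda_i=u\,(1+\sqrt2\,(p-i))$, the
estimator is $\alpha$-reliable and its risk is at most
$(\|\Lambda\|_2+\sqrt p)^2\asymp p^3\log(p/\alpha)$.
\item If $\log(1/\alpha)/\log p\to\infty$, the maximal risk of the estimator in
(a) is asymptotically equal to
\[
R(p,\alpha)\sim2\log(1/\alpha)\sum_{i=0}^{p-1}(1+\sqrt2\,i)^2 .
\]
\item If $p\ge p_0$, then for every deterministic $\Lambda$ that makes the
estimator $\alpha$-reliable, its maximal risk is $\gtrsim p^3\log(p/\alpha)$.
\end{enumerate}
\end{theorem}

Thus the risk of the best deterministically tuned SLOPE exceeds the minimax risk
by a factor of exact order $\big(\log(p/\alpha)/\log(1/\alpha)\big)^{3/2}$.

\begin{proof}
(a) With probability at least $1-p^2e^{-u^2/2}=1-\alpha$ we have $|\xi_i|\le u$
and $|\xi_i\pm\xi_j|\le\sqrt2u$ for all $i\ne j$. We work on this event. Suppose
$\mu_i\le\mu_j$ but $|Z_i|>|Z_j|$. Then $|Z_i|-|Z_j|\le\sqrt2u$, so the sequence
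$|Z|_{(l)}-\lambda_l$ is nondecreasing between the positions of $i$ and $j$. Its
nonincreasing regression is constant there, and $|\hb_i|=|\hb_j|$. This is the
clustering criterion of~\cite{source}. If $\sign(Z_i)\ne\sign(\beta_i)$, then
$|Z_i|\le u=\lambda_p$. The sequence is then nonpositive from the position of $i$
onwards, and $\hb_i=0$. Hence $\hb\preceq\beta$. The risk bound follows from
$\|\hb-Z\|_2\le\|\Lambda\|_2$.

(b) Here $u\sim u_\alpha\sim\sqrt{2A}$, so (a) gives the upper bound. Fix
$\eta\in(0,1)$ and let $\beta_i=(1-\eta)u_\alpha(1+\sqrt2(p-i))$. This vector is
at distance $(1-\eta)u_\alpha$ from each of the $p$ hyperplanes $\{b_i=b_{i+1}\}$
and $\{b_p=0\}$. Let $\hb$ be any $\alpha$-reliable estimator. We apply the
Neyman--Pearson lemma to $\beta$ and its projections onto these hyperplanes. Each
of the events $|\hb_i|\ne|\hb_{i+1}|$ and $\hb_p\ne0$ then has
$\P_\beta$-probability at most $\tail(\eta u_\alpha)=o(1/p)$. So $\hb=0$ with
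probability tending to one, and the risk is at least $(1-o(1))\|\beta\|_2^2$. Now
let $\eta\to0$.

(c) Let $k=\lfloor p/2\rfloor$, $\ell=\log(p/\alpha)$ and
$\gamma_j=\lambda_{2j-1}-\lambda_{2j}$. Take $k$ tied positive pairs, and let
their distances from each other and from zero tend to infinity. In the limit,
pair $j$ stays tied exactly when $|\xi_{2j-1}-\xi_{2j}|\le\gamma_j$. Reliability
gives $\prod_j\big(1-2\tail(\gamma_j/\sqrt2)\big)\ge1-\alpha$, whence
$\sum_j\tail(\gamma_j/\sqrt2)\le\alpha$. At least $k/2$ indices therefore satisfy
$\tail(\gamma_j/\sqrt2)\le2\alpha/k$, and so $\gamma_j\gtrsim\sqrt\ell$. It
follows that $\lambda_i\gtrsim p\sqrt\ell$ for $i\le k/4$. Thus
$\|\Lambda\|_2^2\gtrsim p^3\ell$, and the mean $\bar\lambda$ of $\Lambda$ is
$\gtrsim p\sqrt\ell$.

The convex set $C_\Lambda$ contains $\Lambda$ and the cube
$[-\bar\lambda,\bar\lambda]^p$. At $\beta=\Lambda/2$ we therefore have
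$Z\in C_\Lambda$ whenever $\|\xi\|_\infty\le\bar\lambda/2$. This has probability
at least $1/2$, and both estimators are then zero. Their risk is at least
$\|\Lambda\|_2^2/8$.
\end{proof}

\section{Few clusters and approximate patterns}\label{sec:further}

\subsection{Adaptation to the number of clusters}
A known pattern with $k$ clusters can be fitted with risk $k$. When the pattern
has to be selected reliably, the worst case is very different.

\begin{theorem}\label{thm:k}
There is an absolute constant $K$ such that for $1\le k\le p/(K\log p)$ and
$0<\alpha\le1/4$,
\[
R_k(p,\alpha)\asymp p\,k^2\log\frac{p}{k\alpha}.
\]
If $\alpha\to0$ and $\log(\alpha^{-1}\log p)=o(\log(p/k))$, then
\[
R_k(p,\alpha)\sim8\,p\,k^2\log(p/k).
\]
Both are attained by $\cut$, which does not depend on $k$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We show that every $\beta$ with at most $k$ clusters
satisfies
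\begin{equation}\label{eq:kupper}
\big(p^{-1}\E\|\cut-\beta\|_2^2\big)^{1/2}
\le2k\sqrt{2\log(1+2p/k)}+Ck\sqrt{\log(\alpha^{-1}\log p)}
\end{equation}
with an absolute constant $C$. This gives both upper bounds.

Let $0=b_0<\dots<b_{k'}$, $k'\le k$, be the distinct numbers among
$0,\mu_1,\dots,\mu_p$. Let $J_i$ be the smallest interval containing the values
$|Z_j|$ of the block of $i$, together with $0$ if this is the null block. The map
$P$ that averages over blocks and vanishes on the null block is an orthogonal
projection, and $\|\cut-Z\|_2=\|(I_p-P)|Z|\,\|_2$. Replacing $|Z_i|$ by
$\min\{|Z_i|,b_{k'}\}$ changes it by at most $|\xi_i|$. Hence
\begin{equation}\label{eq:lengths}
\|\cut-\beta\|_2\le\Big(\sum_i\big|J_i\cap[0,b_{k'}]\big|^2\Big)^{1/2}+2\|\xi\|_2 .
\end{equation}
Put $l=\lceil r\rceil$ and $O=\{c:\delta(c)\le\rho_l\}$. Note that
$\rho_l^2\lesssim\log(\alpha^{-1}\log p)$. We bound separately the parts of
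$J_i\cap[0,b_{k'}]$ inside and outside $O$.

Let $p_j$ be the number of $i$ with $\mu_i=b_j$, and let $t_j$ be the largest
$|\xi_i|$ among them, with $t_0=0$ if $p_0=0$. The standard bound for Gaussian
maxima and the Gaussian Poincar\'e inequality~\cite{blm} give
$\|t_j\|_{L^2}\le\sqrt{2\log(1+2p_j)}+1$. We have
\[
\big|O\cap[0,b_{k'}]\big|\le\sum_{j=1}^{k'}(t_{j-1}+t_j+2\rho_l).
\]
The sum involves at most $2k$ maxima, over sets whose sizes add up to at most
$2p$. By concavity its $L^2$ norm is at most
$2k\big(\sqrt{2\log(1+2p/k)}+1+\rho_l\big)$.

The interior of $J_i$ contains no cut. So it lies in $T$, and its part outside
$O$ contains none of $c_1,\dots,c_l$. Given $Z$, the part of $J_i\setminus O$ on
a given side of $|Z_i|$ therefore has measure larger than $x$ with probability at
most $e^{-lx/|T|}$. This gives
$\E\big[|J_i\setminus O|^2\,\big|\,Z\big]\le8|T|^2/l^2$. Since
$|T|\le\sum_{j=0}^{k'}(2t_j+4r)$ has $L^2$ norm $\lesssim kr$, the $L^2$ norm of
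$|J_i\setminus O|$ is $\lesssim k$. Inserting the two bounds
in~\eqref{eq:lengths} proves~\eqref{eq:kupper}.

\emph{Lower bound.} Fix $\eta\in(0,1/4]$, $x\ge0$ and $D>0$. Give the coordinates
independent labels: each of $0,\dots,k-1$ with probability $\eta/k$, and $k$ with
probability $1-\eta$. Let $\beta_i$ be $D$ times the label. Put
$h=\eta p\,\tail(x)/k$ and assume $h\ge4$. Let $\mathcal G$ be the event that
every label is carried by at least $h/2$ coordinates with $\xi_i\ge x$, and that
at least $(1-2\eta)p$ coordinates have label $k$. By the Chernoff and Hoeffding
bounds,
\[
\P(\mathcal G^c)\le(k+1)e^{-h/8}+e^{-2\eta^2p}.
\]

Let $\hb$ be $\alpha$-reliable and condition on $(Z,\hb)$. Call a labelling
\emph{clean} if $|\hb_i|$ is a function of the label which vanishes at label $0$.
Suppose that $\hb\ne0$, the labelling is clean and $\mathcal G$ holds. Let $j$ be
the first label whose value differs from that of $j+1$. Choose a coordinate $i$
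with label $j$ and $\xi_i\ge x$, and change its label to $j+1$. The posterior
probability is multiplied by at least $e^{D\xi_i-D^2/2}\ge e^{Dx-D^2/2}$.

The new labelling is not clean, and it determines the old one and $i$. Indeed,
$j+1$ is the only label on which $|\hb|$ is not constant, and $i$ is the only
exception among at least three coordinates with that label. There are at least
$h/2$ choices of $i$, so
\[
\tfrac h2\,e^{Dx-D^2/2}\;\P(\mathcal G,\ \text{clean},\ \hb\ne0)
\le\P(\text{not clean})\le\alpha .
\]
On $\mathcal G\cap\{\hb=0\}$ the loss is at least $(1-2\eta)pk^2D^2$. Therefore
\begin{equation}\label{eq:klower}
R_k(p,\alpha)\ge(1-2\eta)\,pk^2D^2
\Big(1-\alpha-\P(\mathcal G^c)-\frac{2\alpha}{h}\,e^{D^2/2-Dx}\Big).
\end{equation}

For the first claim take $\eta=1/4$, $x=0$ and $D^2=\log(p/(k\alpha))$. Then
$h=p/(8k)$ and the last term equals $16\sqrt{\alpha k/p}$, so the last factor
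in~\eqref{eq:klower} is at least $1/4$ if $K$ is large. For the second claim take
$x^2=2(1-\eta)\log(p/k)$ and $D=2x$. Then $h=(p/k)^{\eta+o(1)}$, so
$h/\log p\to\infty$ and the last factor tends to one. Now let $\eta\to0$.
\end{proof}

\subsection{Patterns with misplaced coordinates}
The conflict with denoising remains when some errors are tolerated. Let
$\err(b,\beta)$ be the least number of coordinates that have to be deleted from
both vectors to obtain $b\preceq\beta$.

\begin{theorem}\label{thm:approx}
Let $\log p\le M\le p$. Among possibly randomized estimators satisfying
$\E_\beta\err(\hb,\beta)\le M$ for all $\beta\in\R^p$, the smallest value of
$\sup_\beta\E_\beta\|\hb-\beta\|_2^2$ is of exact order $p^3/M^2$.
\end{theorem}

In particular, an estimator that misplaces on average only $o(p)$ coordinates,
uniformly in $\beta$, has a maximal risk of larger order than least squares.

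\begin{proof}
\emph{Upper bound.} We use a randomly shifted grid, as in reproducible
rounding~\cite{ilps}. Let $W=2p/M$, let $U$ be uniform on $[0,W)$, and cut at
$U+jW$, $j\ge0$. Delete $i$ if a cut separates $|Z_i|$ from $\mu_i$, or if
$y_i<-U$. Each of these events has probability at most $\E|\xi_i|/W\le1/W$. All
cuts satisfy~\eqref{eq:correct} for the remaining coordinates, so
$\E\err(\hb,\beta)\le M$. The risk is at most $p(W+1)^2\asymp p^3/M^2$.

\emph{Lower bound.} Let $K$ be a large absolute constant and
$k=\lfloor p/(KM)\rfloor$. If $k<K$, the unconstrained minimax risk $p$ is a
sufficient bound. Otherwise put $s=p/k\ge KM$, and let the $\beta_i$ be
independent and uniform on $\{1,\dots,k\}$. For $1\le j<k$ let
$\mathcal I_j=\{i:j\le Z_i<j+1\}$. Each coordinate belongs to $\mathcal I_j$ with
probability at least $2/(3k)$. With probability at least $1-ke^{-s/12}\ge3/4$,
all $\mathcal I_j$ have at least $s/3$ elements; we work on this event. Given
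$(Z,\hb)$ the $\beta_i$ are independent. For $i\in\mathcal I_j$, each of the
values $j$ and $j+1$ has conditional probability at least
$e^{-1/2}/(1+\sqrt{2\pi})\ge1/6$.

Say that $v$ \emph{dominates} $\mathcal I_j$ if $|\hb_i|=v$ for more than two
thirds of its elements. If no value dominates $\mathcal I_j$, it splits into two
parts, each containing at least a third of it, with no common value of $|\hb_i|$.
If $\mathcal I_j$ and $\mathcal I_{j+1}$ are dominated by different values, their
dominating parts have no common value. So, unless one value dominates all
$\mathcal I_j$, the pair $(Z,\hb)$ determines two sets of size at least $s/9$
with no common value of $|\hb_i|$, and an integer $j'$ such that $\beta_i=j'$ has
conditional probability at least $1/6$ for all their elements.

In that case, with conditional probability at least $1/2$, both sets contain at
least $s/108$ coordinates with $\beta_i=j'$. All such coordinates of one of the
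two sets have to be deleted, so $\err(\hb,\beta)\ge s/108$. The case therefore
has probability at most $216M/s\le1/4$.

With probability at least $1/2$, then, one value dominates all $\mathcal I_j$,
and $\|\hb-Z\|_2^2\gtrsim sk^3=pk^2$. Since $\E\|Z-\beta\|_2^2=p$ and $k\ge K$,
the Bayes risk is $\gtrsim pk^2\asymp p^3/M^2$.
\end{proof}

\section{Applications and limitations}\label{sec:app}
We return to the original units.

\paragraph{Strong pattern consistency.}
In the asymptotic setting of~\cite{source}, $p$ is fixed and $n\to\infty$. Take
$\alpha_n=n^{-2}$ and
\[
\lambda_i^{(n)}=2\sigma\sqrt{n\log(pn)}\,\big(1+\sqrt2\,(p-i)\big).
\]
By Theorem~\ref{thm:slope}(a) and the Borel--Cantelli lemma, debiased SLOPE
almost surely satisfies $\hb\preceq\beta$ for large $n$. It also converges to
$\beta$ almost surely, because $\ols$ does and $\|\Lambda^{(n)}\|_2/n\to0$. So it
eventually recovers the pattern. By Theorem~\ref{thm:slope}(b), no
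$\alpha_n$-reliable estimator has an asymptotically smaller maximal risk. This is
an optimality property of the combination of arithmetic weights and refitting
used in the simulations of~\cite{source}.

\paragraph{Other designs.}
Suppose only that the largest eigenvalue of $X'X$ is at most $\kappa n$. From
$Z\sim N(\beta,\sigma^2I_p/(\kappa n))$ one can simulate $Y$ by adding to $XZ$ an
independent $N\big(0,\sigma^2(I_n-XX'/(\kappa n))\big)$ vector. Hence the lower
bounds of Theorems~\ref{thm:main}, \ref{thm:k} and~\ref{thm:approx} hold for
every such design, with $\sigma^2/(\kappa n)$ in place of $\sigma^2/n$.

\paragraph{Limitations.}
The lower bounds rely on error control that is uniform in $\beta$. They do not
apply to a method that is required to work only for well separated signals, and
Theorem~\ref{thm:cut}(c) shows that reliability is compatible with the oracle fit
on such signals. We have not found the constant in~\eqref{eq:main} outside the
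regime of Theorem~\ref{thm:slope}(b), nor the exact order of $R_k$ throughout
$p/\log p\ll k\ll p$. The constants in Definition~\ref{def:cut} were chosen for
the proofs, and we make no claim about performance at moderate $p$.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Let $x_i=|\mu_i-c|$ and $\theta=e^{-\rho^2/2}\le1/2$. For $x\ge0$ we have
$\tail(x+\rho)\le\theta\,\tail(x)$. Hence
\[
a_i:=\P\big(\big||y_i|-c\big|\le\rho\big)\ge\P(|y_i-c|\le\rho)
\ge\tail(x_i)-\tail(x_i+\rho)\ge\tfrac12\tail(x_i).
\]
Suppose that $i$ violates~\eqref{eq:correct} and $\big||y_i|-c\big|>\rho$. Then
either $\mu_i>c$ and $y_i<c-\rho$, or $\mu_i\le c$ and $|y_i|>c+\rho$. This has
probability at most $2\tail(x_i+\rho)\le4\theta a_i$. By independence, the
probability in the lemma is at most
\[
4\theta\sum_ia_i\prod_{j\ne i}(1-a_j)\le4\theta,
\]
because the sum is the probability that exactly one $|y_i|$ is within $\rho$ of
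$c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The parameters satisfy
\begin{equation}\label{eq:param}
L\ge10,\qquad\frac{25t^2}{L^2}=\frac{2a}{H},\qquad t\le L,\qquad
He^{-L^2/2}\le e^{-a}.
\end{equation}
Let $\zeta$ be standard normal with density $\varphi$. Put $f=e^{-V}$,
$g(x)=\E f(x+\zeta)$ and $U=-\log g\ge0$. Let $P_x$ be the law with density
$v\mapsto f(v)\varphi(v-x)/g(x)$. Define $q(x)=P_x(v\le0)$ for $x>0$ and
$q(x)=P_x(v>0)$ for $x\le0$. Since $f$ is even, $g$ and $q$ are even and
$q\le1/2$. In the first two steps we may therefore assume $x\ge0$.

\emph{Step 1: means close to the cut, $x\le2L$.} On $\{|\zeta|\le L\}$ we have
$V(x+\zeta)\ge e^{-3}L^2\ge L^2/21$. Hence
\begin{equation}\label{eq:nearU}
g(x)\le e^{-L^2/21}+e^{-L^2/2}\le e^{-L^2/25}.
\end{equation}
For $0<v<L/2$ the logarithmic derivative of the density of $P_x$ equals
$x-v+Le^{-v/L}\ge0$. The density is nondecreasing there, so the mean of $v$ given
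$v>0$ is at least $L/4$.

Let $v,v'$ be independent with law $P_x$. They have opposite signs with
probability $2q(x)(1-q(x))\ge q(x)$, and given this event the mean of $|v-v'|$ is
at least $L/4$. We have $g(x\pm t)/g(x)=\E\,e^{\pm t(v-x)-t^2/2}$. Thus, by
Jensen's inequality,
\[
\frac{g(x+t)g(x-t)}{g(x)^2}=e^{-t^2}\,\E\cosh\big(t(v-v')\big)
\ge e^{-t^2}\Big(1+q(x)\big(\cosh(tL/4)-1\big)\Big).
\]
By~\eqref{eq:nearU} and~\eqref{eq:param}, $t^2\le2aU(x)/H$. Also
$\cosh(tL/4)-1=2\sinh^2(2a)$. Therefore
\begin{equation}\label{eq:near}
g(x+t)g(x-t)\ge g(x)^2\,e^{-2aU(x)/H}\,\big(1+2q(x)\sinh^2(2a)\big).
\end{equation}

\emph{Step 2: distant means, $x>2L$.} The exponential shape of $V$ gives
$V(v+t)+V(v-t)\le2\cosh(t/L)V(v)$ for all $v$. By the Cauchy--Schwarz and Jensen
inequalities,
\[
g(x+t)g(x-t)\ge\Big(\E f(x+\zeta)^{\cosh(t/L)}\Big)^2\ge g(x)^{2\cosh(t/L)} .
\]
Since $\cosh(t/L)-1\le t^2/L^2\le a/H$, we get
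\begin{equation}\label{eq:far}
g(x+t)g(x-t)\ge g(x)^2\,e^{-2aU(x)/H}.
\end{equation}
Next, $g\ge e^{-L^2}$ gives $q(x)\le e^{L^2}\tail(x)\le\frac12e^{-x^2/4}$. On the
other hand,
\[
U(x)\ge1-g(x)\ge\P(|x+\zeta|\le x)\big(1-e^{-V(x)}\big)\ge\tfrac16e^{-x/L}.
\]
The function $x/L-x^2/4$ decreases for $x\ge2L$, so
\begin{equation}\label{eq:farq}
q(x)\le3e^{2-L^2}U(x)\le e^{-L^2/2}U(x).
\end{equation}

\emph{Step 3: all coordinates together.} Put $x_i=\mu_i-c$, so that
$G(c)=\prod_ig(x_i)$. If $G(c)<e^{-H}$ there is nothing to prove. Assume
therefore that $\sum_iU(x_i)\le H$, and let $Q=\sum_{i:|x_i|\le2L}q(x_i)$.

Under the measure with density $w(c)/G(c)$, the variables $y_i-c$ are independent
with laws $P_{x_i}$. By~\eqref{eq:farq} and~\eqref{eq:param},
\begin{equation}\label{eq:tilt}
\frac{\E[w(c)\one_{B_c}]}{G(c)}\le\min\{1,Q\}+He^{-L^2/2}\le\sqrt Q+e^{-a}.
\end{equation}
Multiplying~\eqref{eq:near} and~\eqref{eq:far} over $i$ gives
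\[
G(c+t)G(c-t)\ge G(c)^2\,e^{-2a}\cdot2Q\sinh^2(2a).
\]
By the arithmetic--geometric mean inequality, and because
$2\sqrt2\sinh(2a)\ge e^{2a}$ for $a\ge1$,
\[
G(c)\sqrt Q\le\frac{e^{a}\,\big(G(c+t)+G(c-t)\big)}{2\sqrt2\,\sinh(2a)}
\le e^{-a}\big(G(c+t)+G(c-t)\big).
\]
Together with~\eqref{eq:tilt} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
Regard $S>0$ as a function of $y\in\R^p$. We have $|V'|=V/L$ almost everywhere
and $\int_\R V=2L^3$. By the Cauchy--Schwarz inequality,
\[
\|\nabla S\|_2^2\le2L\sum_i\int_IV(y_i-c)\,w(c)^2\,dc
=2L\int_Iw^2\log\frac1w\,dc\le LS .
\]
So $\sqrt S$ is Lipschitz with constant $\sqrt L/2$. The Gaussian Poincar\'e and
concentration inequalities~\cite{blm} give
\[
\operatorname{Var}\sqrt S\le L/4,\qquad
\P\big(\sqrt S\le\E\sqrt S-x\big)\le e^{-2x^2/L}\quad(x\ge0).
\]
Let $\bar S=\E S$ and $S_*=\max\{\bar S,50aL\}$. If $\bar S>100aL$, then
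$\E\sqrt S-\sqrt{\bar S/2}\ge\frac14\sqrt{\bar S}$, and hence
$\P(S<\bar S/2)\le e^{-\bar S/(8L)}\le e^{-a}$. If $\bar S\le100aL$, then
$50aL\ge S_*/2$. In both cases the denominator in the lemma is at least $S_*/2$
outside an event of probability at most $e^{-a}$.

Since $G\le1$, we have $\int_IG(c\pm t)\,dc\le\bar S+t$. By Lemma~\ref{lem:shift},
\[
\E\int_Iw(c)\one_{B_c}\,dc\le e^{-a}(3\bar S+2t)+|I|e^{-H}
\le e^{-a}(3\bar S+2L+1)\le4e^{-a}S_* .
\]
The ratio in the lemma never exceeds one, so its expectation is at most
$e^{-a}+8e^{-a}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
By symmetry it suffices to treat deviations to the right and to double the
bounds. Note that $1-e^{-Ld}\ge1/15$.

(a) Let $\zeta_u\sim N(\nu_u,1)$ be the underlying variables. Fix $s$ and put
$x=\nu_s+L$. If $z_s>x$, then
\[
N^+:=\#\{u\le s:\zeta_u>x\}\ >\ N^-:=\#\{u>s:\zeta_u\le x\}.
\]
The two counts are independent, and
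\[
\E N^+\le2\sum_{i\ge0}\tail(L+id)\le15e^{-L^2/2}.
\]
There are at most $L/d+2\le15L^2$ slots with $\nu_s+L/2>kd$. For them we simply
use $\P(z_s>x)\le\E N^+$.

For any other $s$ there are at least $L/(2d)$ slots $u$ with
$\nu_s<\nu_u\le\nu_s+L/2$. With $\theta=L^2/8$ we get
\[
\E e^{\theta N^+}\le\exp\big(e^\theta\,\E N^+\big)\le e,\qquad
\E e^{-\theta N^-}\le\big(e^{-\theta}+\tail(L/2)\big)^{L/(2d)}\le e^{-L^3/(32d)} .
\]
Markov's inequality gives $\P(z_s>x)\le e^{1-L^3/(32d)}$. Summing over $s$
proves~(a).

(b) We undo a long jump by a transposition, a device used for such permutation
measures by Biskup and Richthammer~\cite{biskup}. Let $v\ge s$ be the last slot
with $\nu_v\le\nu_s+L$. Then $z_v\le\nu_s+2L$. If $z_{\pi(s)}>\nu_s+3L$, then
$\pi(s)>v$, so some slot $u>v$ has $\pi(u)\le v$. For this slot $\nu_u-\nu_s>L$
and $z_{\pi(s)}-z_{\pi(u)}>L$. Exchanging $\pi(s)$ and $\pi(u)$ multiplies
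$Q_z(\pi)$ by
\[
\exp\big((\nu_u-\nu_s)(z_{\pi(s)}-z_{\pi(u)})\big)\ge e^{L(\nu_u-\nu_s)} .
\]
For fixed $u$ the exchange is injective. Therefore
\[
Q_z\big(z_{\pi(s)}>\nu_s+3L\big)\le\sum_{u:\,\nu_u-\nu_s>L}e^{-L(\nu_u-\nu_s)}
\le\frac{2e^{-L^2}}{1-e^{-Ld}}\le30e^{-L^2}.\qedhere
\]
\end{proof}

\end{document}
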